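# Two Principal Components Determine the Influence Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel von Mises formula expands the influence function (IF) of a statistical functional in the kernel principal components of the data distribution, using one pathwise derivative per component. We ask whether these derivatives carry independent information. The components move with the distribution, so derivatives along them need not commute, and their commutators are derivatives in new directions. On a weighted sample of $n\ge4$ points we prove a dichotomy for every strictly positive definite kernel. Either all off-diagonal entries of the Gram matrix are equal and the components are coordinate directions, or *any two* of the derivatives, as functions of the weights, determine the entire IF by an explicit formula. In the nonparametric model, two derivatives determine the first $r$, for each $r$, on a weakly open and dense set of distributions that does not depend on the functional. One derivative does not suffice. The proofs continue the components to complex weights, where they are branches of a single analytic function.

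## 1 Introduction

The influence function $\psi_P\in L^2_0(P)$ is the gradient of a functional $\theta(P)$: a perturbation of $P$ with score $\phi$ changes $\theta$ at the rate $D\theta_P[\phi]=\int\psi_P\phi\,dP$. To compute it without an analytic derivation, Mukhin [Muk25] differentiates $\theta$ along the kernel principal components $\mathsf e_1(P),\mathsf e_2(P),\dots$ of $P$, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, and forms the surrogate

$$\psi^r_{P,\lambda}=\sum_{k=1}^r\frac{\xi_k(P)}{1+2\lambda/\sigma_k}\,\mathsf e_k(P),\qquad \xi_k(P):=D\theta_P[\mathsf e_k(P)].\tag{1.1}$$

What is lost by stopping at rank $r$? At a single $P$ the coefficients are unrelated. But each coefficient is itself a functional, and an iterative method that uses (1.1) evaluates it at many distributions. We therefore ask:

*Can two functionals have the same rank-$r$ surrogate at every distribution near $P$, and yet have different IFs at $P$?*

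If the $\xi_k$ were partial derivatives in some coordinate system, the answer would be yes, since one could add any function of the remaining coordinates. However, the basis rotates as $P$ moves.

**Example 1.1.** Put weights on the four vertices of a rectangle, with sides chosen so that the Gaussian kernel equals $1/4$ across the long side and $1/2$ across the short side. At equal weights the eigenvalues are $9/32$, $5/32$, $3/32$. The components $\mathsf e_1,\mathsf e_2$ are the two $\pm1$ main effects, and $\mathsf e_3=\mathsf e_1\mathsf e_2$ is their interaction. Lemma 2.2 and symmetry give, at equal weights and for every smooth $\theta$,

$$\xi_3=\partial_{\mathsf e_1}\xi_2-\partial_{\mathsf e_2}\xi_1 .$$

The discarded coefficient is thus a commutator of the two retained ones. We show that this is the rule.

**Prior works** Numerical IF methods [CLV19; JWZ22; Muk25] compute a separate derivative for each direction, as does the estimation of derivatives along a fixed functional PCA basis [HMY09]. We know of no study of the relations among the $\xi_k$.

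Generic pairs of vector fields are bracket generating [Lob72], but this does not decide the matter for a prescribed pair, and eigenvector fields obey special commutation relations [BJK17]. Local PCA defines a subbundle on the sample space in [Akh+23], where bracket generation is left undecided. Our fields live on the space of measures instead.

The closest result in spirit is [Bos+15], which deduces controllability of a linear quantum system from the assumption that real conical intersections connect its eigenvalues. Here the system is nonlinear, and we construct the required intersections at complex weights. The view of eigenvalues as branches of one analytic function comes from [BW69; EG09], and the transport of brackets along analytic flows from [Nag66].

**Contribution** Theorem 3.3 settles the question on weighted samples, for every Gram matrix and every pair of components, and identifies all exceptions. Theorem 4.1 extends the result to a weakly open and dense set of distributions, for all pathwise differentiable functionals. Theorem 4.2 holds at every positive continuous density, for classes of functionals that include the mean, the quantiles and $\int f^2$. It shows that, unless the IF is zero, at most one coefficient can vanish identically near $P$. Proposition 4.3 shows that one can.

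**Paper organization** Section 2 treats the components as vector fields. Section 3 proves the dichotomy for samples. Section 4 passes to the nonparametric model. The Appendix contains the deferred proofs.

**Notation** $\mathcal M$ is the set of probability measures on $\mathcal X$ with the weak topology, and $\mathcal P\subset\mathcal M$ consists of those with a positive continuous density. A kernel $K$ has slices $k_x$ and reproducing kernel Hilbert space (rkHs) $H$. Its inner product $\langle\cdot,\cdot\rangle$ is extended *bilinearly* to the complexification, also denoted $H$. Products and powers of vectors are coordinatewise. A simple eigenvalue is a nonzero eigenvalue of algebraic multiplicity one.

## 2 Commutator formula

**Assumption 2.1 [universal kernel].** *$\mathcal X\subset\mathbb R^d$ is compact and is the closure of its nonempty interior. $K$ is a continuous positive semidefinite kernel, and $H$ is dense in $C(\mathcal X)$.*

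The Gaussian and Laplacian kernels qualify. For a complex measure $\mu$ put

$$m_\mu=\int k_x\,d\mu,\qquad q_\mu=\langle m_\mu,m_\mu\rangle,\qquad C_\mu h=\int h(x)k_x\,d\mu .$$

When $q_\mu\neq0$, as is the case for every probability measure, put

$$\pi_\mu h=h-\langle m_\mu,h\rangle m_\mu/q_\mu,\qquad T_\mu=\pi_\mu C_\mu\pi_\mu .$$

On mean-zero functions, $T_P$ is the integral operator of $K(x,y)-m_P(x)m_P(y)/q_P$. This is the Cholesky centering used in [Muk25]. We keep $K$ fixed and recenter at each $P$. The eigenfunctions with positive eigenvalues form the orthonormal basis $\mathsf e_k(P)$ of $L^2_0(P)$ in (1.1).

In general $T_\mu$ is compact and symmetric. An eigenvector $v$ with eigenvalue $\sigma\ne0$ satisfies

$$\int v\,d\mu=0,\qquad C_\mu v=\sigma v+c\,m_\mu\quad\text{for some scalar }c.\tag{2.1}$$

If $\sigma$ is simple, its Riesz projection is symmetric and of rank one, so $\int v^2d\mu=\sigma\langle v,v\rangle\ne0$. The normalization $\int\mathsf e^2d\mu=1$ then fixes the eigenvector up to sign, and it depends holomorphically on $\mu$ [Kat76, ch. VII].

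For $u\in H$ write $\mu^u=\exp(u)\mu$. For real $u$, the *tilt* $\bar P^u$ is $P^u$ normalized to mass one. The map $u\mapsto\mathsf e_k(\mu^u)$ is a locally defined holomorphic vector field on $H$ whose flow preserves total mass. Set

$$\partial_hZ(\mu)=\tfrac{d}{dt}\big|_{t=0}Z(\mu^{th}),\qquad \mathrm{ad}_XZ=[X,Z]=\partial_XZ-\partial_ZX .$$

Let $\Phi_t$ be the flow of $X$, let $\mu_t=\mu^{\Phi_t(0)}$, and let $R_t=[D\Phi_t(0)]^{-1}$. The Lie series gives, for small complex $t$,

$$R_tZ(\mu_t)=\sum_{m\ge0}\frac{t^m}{m!}\,\mathrm{ad}_X^mZ(\mu).\tag{2.2}$$

We denote by $\mathcal L_{ij}(\mu)$ the closed span in $H$ of the values at $\mu$ of $\mathsf e_i$, $\mathsf e_j$ and all their iterated brackets.

**Lemma 2.2 [commutator formula].** *Let $i,j,k$ be distinct, and let $\sigma_i,\sigma_j$ be simple at $P$. Then*

$$\int[\mathsf e_i,\mathsf e_j]\,\mathsf e_k\,dP=\frac{\sigma_k(\sigma_i-\sigma_j)}{(\sigma_i-\sigma_k)(\sigma_j-\sigma_k)}\int\mathsf e_i\mathsf e_j\mathsf e_k\,dP .\tag{2.3}$$

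This is a form of the classical Codazzi equation, since the components are the principal directions of the hypersurface $\{u:\int\exp(u)\,dP=1\}$ in $H$.

**Lemma 2.3 [derivatives along brackets].** *Let $\sigma_i,\sigma_j$ be simple at $P$. Suppose that $\theta$ is pathwise differentiable, with $\xi_i=\xi_j=0$, at all tilts $\bar P^u$ with $\|u\|_H$ small. Then $\int\psi_Ph\,dP=0$ for all $h\in\mathcal L_{ij}(P)$.*

Both lemmas are proved in Appendix A. Applied to the difference of two functionals, Lemma 2.3 turns our question into one about the size of $\mathcal L_{ij}(P)$.

## 3 Commutator von Mises representation

### 3.1 Complex weights

Fix distinct points $x_1,\dots,x_n$ with Gram matrix $G$. This section uses only that $G$ is positive definite. Let $P_w=\sum_aw_a\delta_{x_a}$, $W=\operatorname{diag}(w)$ and $q(w)=w^\top Gw$.

Identify $H_n=\operatorname{span}\{k_{x_a}\}$ with $\mathbb C^n$ through the values at the sample points. Then

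$$\langle v,v'\rangle=v^\top G^{-1}v',\qquad m_{P_w}=Gw,\qquad C_{P_w}=GW .$$

The components lie in $w^\perp=\{v:w^\top v=0\}$, and a score $v$ is the tangent vector $\dot w=wv$. The eigenvalues of $T_{P_w}$ on $w^\perp$ are the roots of

$$p_n(\sigma,w):=q(w)\det\big(\sigma-T_{P_w}|_{w^\perp}\big)=w^\top\operatorname{adj}(\sigma-GW)\,Gw ,$$

where the equality is Cramer's rule. This polynomial is homogeneous in $(\sigma,w)$, has leading term $q(w)\sigma^{n-1}$ in $\sigma$, and satisfies

$$p_n(0,w)=(-1)^{n-1}\det G\,\prod_aw_a\sum_aw_a,\qquad p_n|_{w_n=0}=\sigma\,p_{n-1}.\tag{3.1}$$

Let $B$ be the complex manifold of tuples $(w,\sigma_1,\dots,\sigma_{n-1})$ such that $\sum_a w_a=1$, $q(w)\prod_aw_a\ne0$, and the $\sigma_k$ are distinct roots of $p_n(\cdot,w)$, listed in any order. The fields $\mathsf e_1,\dots,\mathsf e_{n-1}$ form a holomorphic frame on $B$, up to signs.

**Lemma 3.1 [monodromy].** *$B$ is nonempty and connected.*

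### 3.2 Colliding eigenvalues

**Lemma 3.2 [transversal collision].** *Let $n\ge4$, and suppose that the off-diagonal entries of $G$ are not all equal. There is $w^*\in\mathbb C^n$, with $\sum_a w^*_a=1$ and $q(w^*)\prod_a w_a^*\neq0$, such that:*

*(i) $p_n(\cdot,w^*)$ has one double root, and its other roots are simple;*

*(ii) if $\Delta(w)$ is the squared difference of the two roots that meet at $w^*$, then $\partial_X\Delta(w^*)\neq0$ for the eigenvector field $X$ of one of the simple roots.*

These two lemmas are proved in Appendix B.

### 3.3 Exact representation

Iterating (2.3) produces expressions whose independence is hard to check. We avoid computing them.

> **Main idea:** *Follow the flow of $\mathsf e_i$ in complex time, once around a collision of $\sigma_j$ with $\sigma_k$. The weights return to their starting value, but $\mathsf e_j$ returns as $\pm\mathsf e_k$. By (2.2), $\mathsf e_k$ must be a combination of brackets of $\mathsf e_i$ and $\mathsf e_j$.*

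**Theorem 3.3 [commutator von Mises formula].** *Let $n\ge4$, and let $\mathcal S$ be the open simplex of positive weights.*

*(a) Suppose that the off-diagonal entries of $G$ are not all equal. Fix any $i\ne j$, and put*

$$Y_0=\mathsf e_i,\qquad Y_1=\mathsf e_j,\qquad Y_{m+1}=[Y_0,Y_m]\quad(m\ge1).$$

*On an open set $\mathcal S_{ij}\subset\mathcal S$ of full measure, the eigenvalues are distinct and $Y_0,\dots,Y_{n-2}$ is a basis of $L_0^2(P_w)$. On this set the IF of every smooth $\theta$ is*

$$\psi_{P_w}=\sum_{l,m=0}^{n-2}(M^{-1})_{lm}\,\eta_m\,Y_l,\qquad M_{lm}=\int Y_lY_m\,dP_w,\tag{3.2}$$

*where $\eta_0=\xi_i$, $\eta_1=\xi_j$, and $\eta_{m+1}=\partial_{Y_0}\eta_m-\partial_{Y_m}\eta_0$ for $m\ge1$.*

*(b) Suppose that the off-diagonal entries are all equal. Near every $w\in\mathcal S$ with distinct eigenvalues there are coordinates $z_1,\dots,z_{n-1}$ such that the IF of $z_k$ is a nonzero multiple of $\mathsf e_k$. Hence no proper subset of the coefficients determines the IF.*

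In (3.2), the functions $Y_l$ and the matrix $M$ depend only on the kernel and the weighted sample. The functional enters only through $\xi_i$ and $\xi_j$. It may be any smooth weighted statistic, including a plug-in statistic built on a weighted density estimate. Since $\mathcal S_{ij}$ is dense, continuity determines the IF at the remaining weights, and in particular at the empirical measure.

For the Gaussian and Laplacian kernels, case (b) means that the sample points are equidistant. It therefore never occurs when $n\ge d+2$.

*Proof.* (a) Take $w^*$, $X$ and $\Delta$ from Lemma 3.2. On a small polydisc around $w^*$ in $\{\sum_a w_a=1\}$, choose holomorphic coordinates $(t,z)$ in which $X=\partial/\partial t$ and $\Delta$ equals $t$ times a nonvanishing function. For $k\notin\{i,j\}$, let $B_k\subset B$ be the open set of points above $\{t\ne0\}$ that are labelled so that $\sigma_i$ belongs to $X$ and $\sigma_j,\sigma_k$ are the colliding roots.

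Start at a point of $B_k$ with coordinates $(t_0,z)$, and apply (2.2) with $Z=\mathsf e_j$. For small times, $R_t\mathsf e_j(\mu_t)$ lies in the fixed subspace

$$\mathcal K=\operatorname{span}\{Y_m(\mu):m\ge0\}.$$

So does every analytic continuation of this function. Continue it once around the circle $|t+t_0|=|t_0|$. Both $\mu_t$ and $R_t$ are single-valued on the enclosed disc, while $\sigma_j-\sigma_k=\pm\sqrt\Delta$ changes sign. The value on returning to $t=0$ is therefore $\pm\mathsf e_k(\mu)$. Thus $\mathsf e_k\in\mathcal K$ throughout $B_k$.

Let $N$ be the largest index such that $Y_0,\dots,Y_N$ are independent somewhere on $B$. By Lemma 3.1, they are independent outside a nowhere dense analytic set. Outside that set, $Y_{N+1}$ is a combination of them with holomorphic coefficients, and by the Leibniz rule so is every later $Y_m$. It follows that

$$Y_0\wedge\dots\wedge Y_N\wedge\mathsf e_k=0$$

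on $B_k$, and hence on all of $B$ by connectedness. This holds for every $k\notin\{i,j\}$, so $N=n-2$.

A nonzero holomorphic function cannot vanish on an open set of real weights, and its real zeros form a null set. Applying this to the discriminant of $p_n$, and locally to the determinant of $Y_0,\dots,Y_{n-2}$, gives $\mathcal S_{ij}$. Finally, induction gives $\eta_m=\partial_{Y_m}\theta=\int\psi_{P_w}Y_m\,dP_w$, which proves (3.2).

(b) Write $G=\operatorname{diag}(g)+\gamma\mathbf 1\mathbf 1^\top$ and $s=gw$. For two eigenvectors, (2.1) reads

$$(s-\sigma)v=c(s+\gamma),\qquad (s-\sigma')v'=c'(s+\gamma).$$

Multiply the first equation by $v'$ and the second by $v$, subtract, and use both equations again:

$$(\sigma'-\sigma)vv'=(s+\gamma)(cv'-c'v)=c(\sigma'+\gamma)v'-c'(\sigma+\gamma)v .$$

Hence $\int\mathsf e_i\mathsf e_j\mathsf e_k\,dP_w=0$ for distinct indices, and Lemma 2.2 gives $[\mathsf e_i,\mathsf e_j]\in\operatorname{span}(\mathsf e_i,\mathsf e_j)$. For each $k$, the span of $\{\mathsf e_l:l\ne k\}$ is therefore involutive. By Frobenius' theorem it is locally the kernel of some $dz_k\ne0$. These functions are the required coordinates. □

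## 4 Determination in the nonparametric model

### 4.1 Arbitrary functionals

We now pass to general distributions. Approximating $P$ by samples would only place $\mathsf e_k$ close to $\mathcal L_{ij}(P)$. Exact membership holds because the exchange of eigenvalues around a collision survives perturbation of the measure.

**Theorem 4.1 [two coefficients determine the first $r$].** *Under Assumption 2.1, fix $i\neq j$ and $r\ge\max(i,j)$. There is an open dense set $\mathcal O_r\subset\mathcal M$ on which $\sigma_1,\dots,\sigma_r$ are simple and*

$$\mathsf e_1(P),\dots,\mathsf e_r(P)\in\mathcal L_{ij}(P).\tag{4.1}$$

*Consequently, let $P\in\mathcal O_r$, and let two pathwise differentiable functionals have the same $\xi_i$ and $\xi_j$ at all sufficiently small tilts of $P$. Then they have the same surrogate $\psi^r_{P,\lambda}$ for every $\lambda\ge0$. If $P$ lies in the dense $G_\delta$ set $\bigcap_r\mathcal O_r$, they have the same IF at $P$.*

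The set $\mathcal O_r$ does not depend on the functionals. Being open and dense, it contains members of $\mathcal P$ in every weak neighborhood of every distribution. The functionals need not be weakly continuous, or even defined at discrete measures. The proof is in Appendix C.1.

### 4.2 Arbitrary densities

To reach every $P\in\mathcal P$, we assume some regularity of the embedded IF

$$g_Q:=\int\psi_Q(x)k_x\,dQ(x)\in H,\qquad\text{for which}\quad \xi_k(Q)=\langle g_Q,\mathsf e_k(Q)\rangle .$$

**Theorem 4.2 [at most one coefficient vanishes].** *Under Assumption 2.1, let $U$ be a convex open neighborhood in $\mathcal M$ of $P\in\mathcal P$. Let $\theta$ be pathwise differentiable on $U\cap\mathcal P$ and satisfy one of the following:*

*(A) $s\mapsto g_{(1-s)Q+sQ'}$ is real-analytic on $[0,1]$ for all $Q,Q'\in U\cap\mathcal P$;*

*(C) for some positive function $\rho$, the map $Q\mapsto\rho(Q)g_Q$ is continuous from $U\cap\mathcal P$ to $H$.*

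*Suppose that, for some $i\neq j$, we have $\xi_i=\xi_j=0$ at every $Q\in U\cap\mathcal P$ where $\sigma_i,\sigma_j$ are simple. Then $\psi_P=0$.*

*Under (A), if $\sigma_i,\sigma_j$ are simple at $P$, it suffices that $\xi_i=\xi_j=0$ at all densities uniformly close to that of $P$.*

The mean, $\int f^2$ and the entropy satisfy (A). The quantile $\theta_q$ on an interval satisfies (C) with $\rho=f(\theta_q)$. Condition (A), and condition (C) with $\rho=1$, are preserved by differences, so within either class two coefficients determine the IF.

Taking $i=r+1$ and $j=r+2$ gives a further consequence. Under (A) or (C), the rank-$r$ formula cannot be exact throughout a weak neighborhood of a density at which the IF is nonzero.

### 4.3 Sharpness

**Proposition 4.3 [one coefficient is not enough].** *Let $\sigma_i$ be simple at $P\in\mathcal P$, and let $j\ne i$. On a weak neighborhood of $P$ there is a pathwise differentiable functional, satisfying (C) with $\rho=1$, such that $\xi_i\equiv0$ and $\psi_P=\mathsf e_j(P)$.*

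**Example 4.4.** The inclusion (4.1) can fail at special distributions. Take the Gaussian kernel on $[-1,1]^2$. Let $P\in\mathcal P$ be even in the second coordinate and weakly close to a measure on the first axis with $\sigma_1>\sigma_2>\sigma_3$. Eigenfunctions of simple eigenvalues are even or odd, and continuity makes $\mathsf e_1$ and $\mathsf e_2$ even. Their flows preserve the symmetry, so $\mathcal L_{12}(P)$ contains no odd component.

**Limitations and future work** These are identification results. Formula (3.2) differentiates the two coefficients up to $n-3$ times, and we make no claim that it is stable or cheaper than computing more coefficients. The density in Theorem 4.1 is in the weak topology. We do not know whether $\mathcal O_r\cap\mathcal P$ is dense in $\mathcal P$ in Hellinger distance, or whether Theorem 4.2 holds without (A) or (C). It would also be useful to know how far the order of differentiation can be reduced by using all brackets instead of the single chain $Y_m$.

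## A Commutators

### A.1 Proof of Lemma 2.2

Let $v,v'$ satisfy (2.1) with constants $c,c'$, and vary $\mu$ with velocity $\dot\mu$. Since $\langle m,v\rangle=0$, we have $\dot\pi v=-m\int v\,d\dot\mu/q$. Also $\langle m,Cv\rangle=cq$. Differentiating $T=\pi C\pi$ therefore gives

$$\langle v',\dot Tv\rangle=\int(vv'-cv'-c'v)\,d\dot\mu .\tag{A.1}$$

Take $\dot\mu=\mathsf e_iP$, $v=\mathsf e_j$ and $v'=\mathsf e_k$. The last two terms integrate to zero by orthogonality. Differentiating $T\mathsf e_j=\sigma_j\mathsf e_j$ then yields

$$(\sigma_j-\sigma_k)\langle\mathsf e_k,\partial_{\mathsf e_i}\mathsf e_j\rangle=\int\mathsf e_i\mathsf e_j\mathsf e_k\,dP .$$

Divide by $\sigma_j-\sigma_k$ and subtract the same identity with $i$ and $j$ exchanged. The bracket has mean zero because both flows preserve mass, and $\int h\mathsf e_k\,dP=\sigma_k\langle h,\mathsf e_k\rangle$ for mean-zero $h$. This gives (2.3). □

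### A.2 Proof of Lemma 2.3

Put $\vartheta(u)=\theta(\bar P^u)$ and $\nu_u[h]=\int\psi_{\bar P^u}h\,d\bar P^u$. A smooth curve $u_s$ gives a regular path with score $\dot u_s$ minus its mean, so $\frac d{ds}\vartheta(u_s)=\nu_{u_s}[\dot u_s]$.

Let $X$ be $\mathsf e_i$ or $\mathsf e_j$, with flow $\Phi_t$. Rescaling a measure only rescales its components, so $\nu[X]=0$ near zero and $\vartheta\circ\Phi_t=\vartheta$. Differentiating this identity along lines gives

$$\nu_{\Phi_t(u)}\circ D\Phi_t(u)=\nu_u .$$

If a smooth field $Z$ satisfies $\nu[Z]=0$ near zero, it follows that $\nu_u\big[(D\Phi_t(u))^{-1}Z(\Phi_t(u))\big]=0$. Differentiating in $t$ gives $\nu_u\big[[X,Z]\big]=0$. By induction, $\nu_0$ annihilates all iterated brackets. Being bounded on $H$, it annihilates their closed span. □

## B Monodromy and collisions

### B.1 Proof of Lemma 3.1

We first show by induction that $p_n$ is irreducible over $\mathbb C$. For $n=2$,

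$$p_2=q\sigma-\det G\;w_1w_2(w_1+w_2).$$

The two coefficients are coprime, because the positive definite form $q$ has no real linear factor.

For $n\ge3$ the quadratic form $q$ has rank at least three and is irreducible. A nontrivial factorization of $p_n$ would therefore contain a homogeneous factor $F$ that is monic and of positive degree in $\sigma$. On each hyperplane $w_a=0$, the factor $F$ divides $\sigma p'$, where $p'$ is the polynomial of the other $n-1$ points. Since $p'$ is irreducible and has a nonconstant leading coefficient, $F=\sigma$ on that hyperplane. Thus $F-\sigma$ is a linear form in $w$ vanishing on every coordinate hyperplane. So $F=\sigma$, which contradicts (3.1).

The monodromy group of the roots is therefore transitive. Recall that it does not change when a further proper algebraic subset is removed from the space of weights. By (3.1) and induction, loops within $\{w_n=0\}$ fix the root $0$ and permute the other $n-2$ roots arbitrarily. Hence the group is the full symmetric group.

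The space of ordered roots above $\{q\cdot\operatorname{disc}(p_n)\cdot p_n(0,\cdot)\neq0\}$ is thus nonempty and connected. Dividing weights and roots by $\sum_aw_a$ maps it onto $B$. □

### B.2 Proof of Lemma 3.2

**Step 1: choice of four points.** Let $G_3$ be the Gram matrix of $x_1,x_2,x_3$. Put $A=G_3^{-1}$, $g=(K(x_a,x_4))_{a\le3}$ and $\ell=Ag$. A function in $H_3$ with values $v\in\mathbb C^3$ takes the value $\ell^\top v$ at $x_4$. We claim that the sample can be labelled so that

$$\ell\ell^\top-\operatorname{diag}(\ell)\ \text{ is not a multiple of }A.\tag{B.1}$$

Suppose instead that $\ell\ell^\top-\operatorname{diag}(\ell)=\rho A$ for every labelling, with $\rho$ depending on the labelling. Fix any four points. Multiplying by $G_3$ gives

$$(g_a-G_{ab})\ell_b=\rho\,\delta_{ab}.$$

If $\rho\neq0$ for some ordering of the four points, then every $\ell_b$ is nonzero, and $g_a=G_{ab}=g_b$ for $a\ne b$. The six off-diagonal entries are then equal.

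Otherwise $\rho=0$, and hence $\ell_b\in\{0,1\}$, for every ordering. Let $E$ be the inverse of the $4\times4$ Gram matrix, so that $\ell_b=-E_{4b}/E_{44}$. A nonzero off-diagonal entry $E_{ab}$ would force $E_{aa}=-E_{ab}=E_{bb}$, contradicting positive definiteness. So the six entries all vanish.

Any two pairs of points lie in a common set of four. Thus all off-diagonal entries of $G$ would be equal, contrary to assumption. This proves (B.1).

**Step 2: a Jordan block on three points.** On the irreducible cone $\Gamma=\{v\in\mathbb C^3:v^\top Av=0\}$, put $s=v_1+v_2+v_3$ and

$$\alpha=v_1v_2v_3\prod_{a<b}(v_b-v_a),\qquad \beta=v^\top Av^2,$$

$$\gamma=(v^2)^\top Av^2-s\beta,\qquad\delta=(\ell^\top v)^2-\ell^\top v^2 .$$

None of these four polynomials vanishes identically on $\Gamma$. This is clear for $\alpha$, and for $\delta$ it is (B.1).

For $\beta$ and $\gamma$, take a nonzero $v=(v_1,v_2,0)\in\Gamma$. Positive definiteness shows that $v_1/v_2$ is not real and that $v_1(Av)_1=-v_2(Av)_2\ne0$. At this point

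$$\beta=v_1(Av)_1(v_1-v_2)\neq0,\qquad\gamma=-A_{12}v_1v_2(v_1-v_2)^2 .$$

After permuting indices, this settles $\gamma$ unless $A$ is diagonal. In that case $\gamma=v_1v_2v_3\sum_aA_{aa}v_a$ on $\Gamma$, which is again not identically zero.

By irreducibility we can choose $v\in\Gamma$ with $\alpha\beta\gamma\delta\ne0$. Let $w^0=v\times v^2$, so that $(w^0)^\top y=\det(v,v^2,y)$. The entries of $w^0$ and their sum are nonzero, and the mean-zero plane in $H_3$ is $J=\operatorname{span}(v,v^2)$. In the basis $(v,v^2)$, the forms $\langle y,y'\rangle$ and $\int yy'\,dP_{w^0}$ have matrices

$$\begin{pmatrix}0&\beta\\ \beta&s\beta+\gamma\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&\alpha\\ \alpha&s\alpha\end{pmatrix}.$$

The first is nonsingular, so $q(w^0)\neq0$. The second represents $\langle Ty,y'\rangle$. With $\sigma=\alpha/\beta\neq0$ we obtain

$$Tv=\sigma v,\qquad Tv^2=\sigma v^2-(\sigma\gamma/\beta)\,v .$$

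Thus $T$ has a nontrivial Jordan block on $J$.

Now extend $w^0$ by zeros, and regard $v$ and $J$ as lying in $H_n=\mathbb C^n$. From here on $v^2$ means the square in $\mathbb C^n$. Since $\delta\neq0$, this vector does not belong to $H_3$. In particular,

$$v^2\notin J.\tag{B.2}$$

**Step 3: the discriminant.** For $w$ near $w^0$, let $\Pi$ be the Riesz projection of the two eigenvalues near $\sigma$, and let $J$ be its range. The function

$$\Delta=2\operatorname{tr}(T^2\Pi)-(\operatorname{tr}T\Pi)^2$$

is holomorphic. At a nearby zero of $\Delta$, with double eigenvalue $\sigma$, the nilpotent part $N=(T-\sigma)\Pi$ is nonzero by continuity. It is symmetric and of rank one, so $N=\kappa\langle v,\cdot\rangle v$, where $v$ is an eigenvector, $\kappa\neq0$ and $\langle v,v\rangle=0$. The range of $N$ and the plane $J$ vary continuously, so (B.2) persists.

The derivative of $\operatorname{tr}(T^m\Pi)$ is $m\operatorname{tr}(T^{m-1}\Pi\dot T)$. At such a zero, (A.1) therefore gives

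$$\dot\Delta=4\operatorname{tr}(N\dot T)=4\kappa\sum_a(v_a^2-2cv_a)\,\dot w_a .\tag{B.3}$$

At $w^0$ the numbers $v_1,v_2,v_3$ are distinct, so one of the first three coefficients in (B.3) is nonzero. By the implicit function theorem, we may vary $w_4,\dots,w_n$ freely while staying on $\{\Delta=0\}$.

Switch these weights on one at a time, each by a sufficiently small amount. Suppose that the first $k$ weights are nonzero and that $p_k$ has one double root and no other repeated root. By (3.1) its roots are nonzero, so $p_{k+1}=\sigma p_k$ has the same property at $w_{k+1}=0$. The property persists along $\{\Delta=0\}$ for small $w_{k+1}\neq0$. After the last step, rescale to mass one. The resulting $w^*$ satisfies (i) and (B.2).

**Step 4: transversality.** At $w^*$ we have $\int v^2dP_{w^*}=\sigma\langle v,v\rangle=0$. Hence $v^2$ belongs to

$$(w^*)^\perp=J\oplus\bigoplus_l\mathbb C\,\mathsf e_l ,$$

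where $l$ runs over the simple roots. This decomposition is orthogonal for the form $\int yy'\,dP_{w^*}$. By (B.2), some $X=\mathsf e_l$ satisfies $\int v^2X\,dP_{w^*}\neq0$, while $\int vX\,dP_{w^*}=0$. Setting $\dot w=w^*X$ in (B.3) proves (ii). □

## C The nonparametric model

We use the following continuity property. The unit ball of $H$ is relatively compact in $C(\mathcal X)$ by the Arzelà–Ascoli theorem. Hence, if complex measures $\mu_l$ converge weakly to $\mu$, then $m_{\mu_l^u}\to m_{\mu^u}$ and $C_{\mu_l^u}\to C_{\mu^u}$ in norm, uniformly for bounded $u$. Where $q_{\mu^u}\neq0$, the simple eigenvalues and their fields therefore converge locally uniformly in $u$. So do their derivatives, by Cauchy's estimates, and so do their flows on any closed disc of times on which the limiting flow exists.

### C.1 Proof of Theorem 4.1

Fix a sample as in Theorem 3.3(a), with $n\ge r+2$, and an index $k\le r$ other than $i$ and $j$. Call a point $\omega\in B$ with weights $w$ *stable* if, for every sequence of complex measures $\mu_l\to P_w$,

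$$\mathsf e_k(\mu_l)\in\mathcal L_{ij}(\mu_l)\quad\text{for all large }l .$$

Here the eigenvalues of $\mu_l$ are labelled by continuity from $\omega$.

**Step 1: the points of $B_k$ are stable.** Take the circle of times used in the proof of Theorem 3.3. For large $l$, the flow of $\mathsf e_i$ from $\mu_l$ exists on a slightly larger disc. Along the circle, $\sigma_j$ and $\sigma_k$ stay simple and uniformly close to their limits, so they are still exchanged. By (2.2), the function $R_t\mathsf e_j(\mu_{l,t})$ takes values in the closed subspace $\mathcal L_{ij}(\mu_l)$, and so does its continuation. After one turn its value is $\pm\mathsf e_k(\mu_l)$.

**Step 2: stability passes backward along flows.** Let $\omega_t\in B$, $|t|\le\epsilon$, be a trajectory of $\mathsf e_i$ or $\mathsf e_j$. Suppose that $\omega_{t^*}$ is stable for some $|t^*|<\epsilon$, and let $\mu_l$ converge to the measure of $\omega_0$.

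For all large $l$ and all $t$ in a fixed neighborhood of $t^*$, we have $\mathsf e_k(\mu_{l,t})\in\mathcal L_{ij}(\mu_{l,t})$. Otherwise a subsequence with $t_l\to t^*$ would contradict stability. Apply (2.2) to each bracket, and use the identity theorem in $H/\mathcal L_{ij}(\mu_l)$, to obtain

$$R_t\,\mathcal L_{ij}(\mu_{l,t})\subset\mathcal L_{ij}(\mu_l),\qquad|t|<\epsilon .$$

The holomorphic function $R_t\mathsf e_k(\mu_{l,t})$ thus lies in $\mathcal L_{ij}(\mu_l)$ near $t^*$, and therefore also at $t=0$. So $\omega_0$ is stable.

**Step 3: return to positive weights.** Let $\Omega\subset B$ be the set where $Y_0,\dots,Y_{n-2}$ is a basis. It is the complement of a proper analytic subset of a connected complex manifold, so it is connected and dense.

The Chow–Rashevskii theorem [ABB19, ch. 3] states that if smooth vector fields and their brackets span every tangent space of a connected manifold, then any two points are joined by finitely many arcs of their integral curves. Apply it on $\Omega$ to the real vector fields given by complex multiples of $\mathsf e_i$ and $\mathsf e_j$. It joins every point of $\Omega$ to a point of $\Omega\cap B_k$. Subdividing the arcs and using Steps 1 and 2 shows that every point of $\Omega$ is stable. This holds for each $k$.

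**Step 4: density.** Let $\mathcal O_r$ be the interior of the set of $P\in\mathcal M$ at which $\sigma_1,\dots,\sigma_r$ are simple and (4.1) holds. Since $\mathcal M$ is metrizable, Step 3 shows that $P_w\in\mathcal O_r$ for all $w\in\mathcal S_{ij}$.

The kernel is not constant off the diagonal of $\mathcal X^2$. Otherwise it would be constant by continuity, contrary to universality. Any finite set can therefore be enlarged to a sample with $n\ge r+2$ and unequal off-diagonal entries. Finitely supported measures are dense in $\mathcal M$, and $\mathcal S_{ij}$ is dense in the closed simplex, so $\mathcal O_r$ is dense.

The statements about functionals follow from Lemma 2.3 applied to their difference, the completeness of $\{\mathsf e_k\}$ in $L_0^2(P)$, and Baire's theorem. □

### C.2 Proof of Theorem 4.2

There are arbitrarily large $r\ge\max(i,j)$ with $\sigma_r(P)>\sigma_{r+1}(P)$. Fix one, and shrink $U$ to a convex open neighborhood on which this gap persists. Let $\Pi_Q$ be the orthogonal projection in $H$ onto the first $r$ components. It is continuous on $U$ and real-analytic along segments.

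By Theorem 4.1,

$$\Pi_Qg_Q=0\qquad\text{for }Q\in U\cap\mathcal O_r\cap\mathcal P .$$

This set is dense in $U$, because $\mathcal P$ is dense in $\mathcal M$.

Under (C), multiply by $\rho(Q)$ and let $Q\to P$ to get $\Pi_Pg_P=0$. Under (A), pick one such $Q$ and set $Q_s=(1-s)P+sQ$. The analytic function $\Pi_{Q_s}g_{Q_s}$ vanishes near $s=1$, since $\mathcal O_r$ is open, and hence vanishes at $s=0$. In both cases $\xi_1(P)=\dots=\xi_r(P)=0$. Letting $r\to\infty$ gives $\psi_P=0$.

For the last assertion, shrink $U$ so that $\sigma_i,\sigma_j$ stay simple. For any $Q\in U\cap\mathcal P$, the functions $\xi_i(Q_s)$ and $\xi_j(Q_s)$ are analytic and vanish near $s=0$. They therefore vanish at $s=1$, and the first part applies. □

### C.3 Proof of Proposition 4.3

Fix the functions $h=\mathsf e_i(P)$ and $h'=\mathsf e_j(P)$. For $Q$ near $P$, let $Q_t$ be the flow of $\mathsf e_i$ from $Q$, and put $F(Q,t)=\int h\,dQ_t$. Both $F$ and $\partial_tF$ are jointly continuous, with $F(P,0)=0$ and $\partial_tF(P,0)=1$. So $F(Q,\cdot)$ has a unique small zero $\tau(Q)$. Define

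$$\theta(Q)=\int h'\,dQ_{\tau(Q)} .$$

Since $\tau(Q_s)=\tau(Q)-s$, this functional is constant along the flow.

The eigenvector, its flow and the implicit function $\tau$ depend analytically on $Q$ in total variation norm. Regular paths are differentiable in that norm, so $\theta$ is pathwise differentiable, and $\xi_i\equiv0$. As $\tau(P)=0$,

$$D\theta_P[\phi]=\int h'\phi\,dP+D\tau_P[\phi]\int h'h\,dP=\int h'\phi\,dP ,$$

so $\psi_P=h'$.

Finally, $g_Q$ is the gradient at zero of $u\mapsto\theta(\bar Q^u)$. If $Q_l\to Q$ weakly, these functions extend holomorphically to a common ball and converge uniformly there, by the continuity property above. Cauchy's estimate gives $g_{Q_l}\to g_Q$ in $H$. □
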